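# Why Do Unseen Data Pile? A Short Proof of Kernel Data Piling Through Class Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit kernel classification when the feature dimension diverges and the number of labeled observations stays fixed. Anonymous (2026) showed that, under weak spikes, the kernel maximal data piling map sends independent test observations to class-specific limits, and determined when these limits differ. We give a simpler, self-contained proof with the same assumptions and conclusions. It rests on two exact identities: the class sums of the fitted coefficients are given by one positive-definite matrix, and the contrasts of the training piles are given by its inverse. Comparing the two determines the limit of that matrix, and with it every training and test pile. The individual coefficients need only be bounded. The same argument also proves piling after spike correction.

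## 1 Introduction

A classifier fitted to a few high-dimensional observations can usually send all training observations of a class to one point. For prediction, the question is whether new observations also gather at points that identify their classes. The high-dimension, low-sample-size (HDLSS) regime suits this question because scaled norms and inner products become deterministic when no direction dominates the variation (Hall et al., 2005; Ahn et al., 2007).

Ahn & Marron (2010) studied the linear direction that best separates two training piles, and Bodesheim et al. (2013) used kernel maps with exact training piling for novelty detection. Piling of independent test data under linear maps was established by Chang et al. (2021), then extended to heterogeneous covariances and to several classes (Kim et al., 2022; 2024). Anonymous (2026) formulated *kernel maximal data piling* (KMDP). Their main result, Theorem 1 of that paper, gives the limiting training and test piles for a broad family of kernels.

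Their proof, the only earlier one known to us, first finds the limit of every fitted coefficient. It exhibits a solution of a limiting linear system and applies continuity of matrix inversion. HDLSS analyses of support vector machines (SVMs) likewise pass through the limits of the coefficients (Nakayama et al., 2017; 2020; Nakayama, 2026).

We show that this step can be omitted. The kernel vector of a test observation is asymptotically constant within each training class, so its score depends, up to a vanishing error, only on the *class sums* of the coefficients. These sums are given exactly by the matrix $S$ that normalizes the KMDP map (Section 2). Applying the same observation to the training piles gives
$$S^{-1}=SJ+o_P(1)$$
for an explicit matrix $J$. Hence $S\to J^{-1/2}$, and all the pile locations follow (Section 3).

The probabilistic work then concerns one kernel value at a time. Its $L^2$ convergence controls the conditional test moments without an integrability argument for the fitted map. It also shows that the limiting class similarities form a positive-semidefinite matrix, without an enlarged sample or a second limit. The spike-correction theorem of Anonymous (2026) follows by checking the same convergence for the corrected kernel (Section 4). All proofs are in Appendix A, and none assumes a result of that paper.

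## 2 Training piles and class sums

Let $\mathsf k$ be a positive-semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The training sample $(X_i,y_i)_{i=1}^N$ contains $n_k\ge2$ observations from class $k$, for $k=1,\dots,K$ and $K\ge2$. Set
$$G_{ij}=\mathsf k(X_i,X_j),\qquad \kappa(x)_i=\mathsf k(x,X_i),\qquad E_{ik}=\mathbf 1\{y_i=k\}.$$
Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Fix $T\in\mathbb R^{K\times(K-1)}$ with $T^\top T=I$ and $T^\top\mathbf 1_K=0$, so that $TT^\top$ is the orthogonal projector onto $\mathbf 1_K^\perp$.

### 2.1 The KMDP map

When $G\succ0$, define $Q\in\mathbb R^{N\times(K-1)}$ and $h\in\mathbb R^{K-1}$ by
$$GQ+\mathbf 1_Nh^\top=ET,\qquad \mathbf 1_N^\top Q=0. \tag{1}$$
The first equation gives $Q$ in terms of $h$, and the second then determines $h$ because $\mathbf 1_N^\top G^{-1}\mathbf 1_N>0$. If $Qv=0$, then (1) makes $Tv$ a multiple of $\mathbf 1_K$, so $v=T^\top Tv=0$. We can therefore set
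$$S=(Q^\top GQ)^{1/2}\succ0,\qquad A=QS^{-1},\qquad g(x)=A^\top\kappa(x). \tag{2}$$
This is the KMDP map in the coordinates of Anonymous (2026). By construction, $A^\top GA=I$. We put $g=0$ when $G$ is singular.

The $k$th column of $A^\top E$ is the sum of the coefficient vectors attached to class $k$. The next lemma expresses both these sums and the training piles through $S$.

**Lemma 1** (Pile contrasts and class sums)**.** *If $G\succ0$, all class-$k$ training observations have the same score $\bar g_k$, and*
$$[\bar g_1,\dots,\bar g_K]\,T=S^{-1},\qquad A^\top E=ST^\top. \tag{3}$$

The second identity is a matrix counterpart of the classical relation between the sum of the SVM multipliers and the squared norm of the SVM normal vector (Cortes & Vapnik, 1995). It also gives a quick proof that $g$ maximally separates the training piles. We record that proof in Appendix A.5, although the asymptotic results do not use it.

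## 3 Piling of test scores

Let $\mathcal F_p$ be the $\sigma$-field of the training sample and any other data used in fitting. For a class-$k$ test observation $X_{k,0}$ independent of $\mathcal F_p$, write
$$m_k=\mathbb E[g(X_{k,0})\mid\mathcal F_p],\qquad C_k=\operatorname{Cov}(g(X_{k,0})\mid\mathcal F_p).$$
All limits are taken as $p\to\infty$. The model and assumptions below are those of Anonymous (2026).

### 3.1 The spiked feature model

An observation from class $k$ has the form
$$X=\mu_k+p^{\beta/2}U\xi+R_k^{1/2}\varepsilon\in\mathbb R^p,\qquad 0\le\beta\le1. \tag{4}$$
The vector $\mu_k$ and the matrices $R_k\succeq0$ and $U\in\mathbb R^{p\times r}$ are deterministic, with $U^\top U=I_r$. The random vectors $\xi$ and $\varepsilon$ have mean zero and covariances $\Theta_k\succ0$ and $I_p$.

**Assumption 1** (Features)**.** The integers $K,r,n_1,\dots,n_K$ do not depend on $p$. Different observations are independent, and so are $\xi$ and $\varepsilon$ within an observation. In each class, the law of $\xi$ does not depend on $p$ and has finite fourth moments. The coordinates of $\varepsilon$ are independent, and their fourth moments are uniformly bounded. The following finite limits exist:
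$$\frac{\mu_k^\top\mu_l}{p}\to\gamma_{kl},\qquad \frac{U^\top\mu_k}{\sqrt p}\to a_k,\qquad \frac{\operatorname{tr}R_k}{p}\to\sigma_k^2>0,\qquad \frac{\operatorname{tr}R_k^2}{p^2}\to0.$$

### 3.2 Conditions on the kernel

**Assumption 2** (Kernel)**.** The positive-semidefinite kernel is $\mathsf k(x,z)=\psi(\|x\|^2/p,\;x^\top z/p,\;\|z\|^2/p)$, where $\psi$ is continuous and $\psi(u,t,v)=\psi(v,t,u)$. For some constants $L<\infty$ and $d\ge0$,
$$\psi(u,u,u)>\psi(u,t,u)\quad(0\le t<u),\qquad |\psi(u,t,v)|\le L\{1+(uv)^{d/2}\}\quad(|t|\le\sqrt{uv}). \tag{5}$$
When $d>2$, there is also an $\epsilon>0$ with
$$\sup_{k,p}\mathbb E(\|X_{k,0}\|/\sqrt p)^{2d+\epsilon}<\infty. \tag{6}$$

### 3.3 Test piling under weak spikes

The limits are expressed through
$$\begin{gathered}
\ell_k=\gamma_{kk}+\sigma_k^2,\qquad B_{kl}=\psi(\ell_k,\gamma_{kl},\ell_l),\qquad \eta_k=\psi(\ell_k,\ell_k,\ell_k)-B_{kk},\\
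H=B+\operatorname{diag}(\eta_1/n_1,\dots,\eta_K/n_K),\qquad J=T^\top HT.
\end{gathered} \tag{7}$$
The model enters the proof only through the following lemma, which involves no fitted quantity.

**Lemma 2** (Single kernel values)**.** *Under Assumptions 1 and 2 with $\beta<1$, let $X$ and $X'$ be independent observations from classes $k$ and $l$, where $k=l$ is allowed. Then*
$$\mathsf k(X,X)\xrightarrow{P}B_{kk}+\eta_k,\qquad \mathsf k(X,X')\xrightarrow{L^2}B_{kl}. \tag{8}$$
*Moreover, every $\eta_k$ is positive and $B\succeq0$.*

Combining the two lemmas gives the main theorem.

**Theorem 1** (Piling under weak spikes; Anonymous, 2026, Theorem 1)**.** *Under Assumptions 1 and 2 with $\beta<1$, we have $J\succ0$ and $\Pr(G\succ0)\to1$. For each class $k$,*
$$\bar g_k\xrightarrow{P}t_k^{\rm tr}:=J^{-1/2}T^\top He_k,\qquad m_k\xrightarrow{P}t_k:=J^{-1/2}T^\top Be_k,\qquad C_k\xrightarrow{P}0.$$
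*For $k\ne l$, the test piles $t_k$ and $t_l$ differ exactly when $B_{kk}+B_{ll}-2B_{kl}>0$.*

Both locations come from one rule: a kernel vector close to $Eb$ receives a score close to $ST^\top b$. For a class-$k$ test observation, $b=Be_k$. For the average of the class-$k$ training kernel vectors, $b=He_k$, because each training observation is also compared with itself.

## 4 Critical spikes: piling after correction

At $\beta=1$, the spike need not vanish from the kernel values. Projecting out a consistent estimate of the spike subspace restores the conclusions of Lemma 2, after which the proof of Theorem 1 applies unchanged.

**Corollary 1** (Piling after correction; Anonymous, 2026, Theorem 3)**.** *Under Assumptions 1 and 2 with $\beta=1$, let $\hat P$ be an $\mathcal F_p$-measurable orthogonal projector with $\|\hat P-UU^\top\|_{\rm op}\xrightarrow{P}0$. Fit (2) with the kernel $\tilde{\mathsf k}(x,z)=\mathsf k((I-\hat P)x,(I-\hat P)z)$. Then every conclusion of Theorem 1 holds with $\gamma_{kl}$ replaced by $\gamma_{kl}-a_k^\top a_l$ in (7).*

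## 5 Conclusion

Test piling for KMDP follows from the concentration of single kernel values and two finite-sample identities. Concentration makes the scores depend only on the class sums of the coefficients, and the identities determine those sums. The same proof applies to any feature model for which the conclusions of Lemma 2 can be verified.

## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified or independently refereed.

## A Technical details

We retain several standard steps from Anonymous (2026): the residual variance estimates, uniform integrability of the scaled norms, the block form of the limiting Gram matrix, the conditional bias–variance identity, and the short separation argument. The mean embedding in Appendix A.2 is also standard (see Gretton et al., 2012).

### A.1 Proof of Lemma 1

*Proof.* The vector $g(X_i)^\top$ is row $i$ of $GA=(ET-\mathbf 1_Nh^\top)S^{-1}$. Every class-$k$ training score therefore equals $\bar g_k=S^{-1}(T^\top e_k-h)$, and
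$$[\bar g_1,\dots,\bar g_K]\,T=S^{-1}(T^\top-h\mathbf 1_K^\top)T=S^{-1}.$$
Since $A^\top E\mathbf 1_K=A^\top\mathbf 1_N=0$, equation (1) also gives
$$A^\top E=A^\top(ET)T^\top=A^\top GQ\,T^\top=ST^\top.\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* Let $Y=(\mu_k+R_k^{1/2}\varepsilon)/\sqrt p$ be the scaled observation $X$ without its spike, and define $Y'$ from $X'$ in the same way. Then $\mathbb E\|Y\|^2\to\ell_k$ and $\mathbb E\,Y^\top Y'\to\gamma_{kl}$. For symmetric $R$, independence of the coordinates gives $\operatorname{Var}(\varepsilon^\top R\varepsilon)=\sum_iR_{ii}^2(\mathbb E\varepsilon_i^4-1)+2\sum_{i\ne j}R_{ij}^2$. Hence, for a constant $C$,
$$p^2\operatorname{Var}\|Y\|^2\le8\mu_k^\top R_k\mu_k+C\operatorname{tr}R_k^2,\qquad
p^2\operatorname{Var}(Y^\top Y')=\mu_k^\top R_l\mu_k+\mu_l^\top R_k\mu_l+\operatorname{tr}(R_kR_l).$$
Both are $o(p^2)$, since $\|\mu_k\|^2=O(p)$ and $\|R_k\|_{\rm op}\le\|R_k\|_F=o(p)$ for every class. Thus
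$$\|Y\|^2\xrightarrow{L^2}\ell_k,\qquad Y^\top Y'\xrightarrow{L^2}\gamma_{kl}. \tag{9}$$
Because $\|X/\sqrt p-Y\|=p^{(\beta-1)/2}\|\xi\|\xrightarrow{P}0$ and $\psi$ is continuous, both limits in (8) hold in probability.

For convergence in $L^2$, put $\rho=\|X\|/\sqrt p$ and $\rho'=\|X'\|/\sqrt p$. By (5),
$$\mathsf k(X,X')^2\le2L^2\{1+(\rho\rho')^{2d}\}. \tag{10}$$
We have $\rho\le\|Y\|+\|\xi\|$, where $\|Y\|^4$ converges in $L^1$ by (9) and $\|\xi\|^4$ has a fixed integrable law. So $\rho^{2d}$ is uniformly integrable in $p$ when $d\le2$. When $d>2$, the same holds by (6). Products of independent, nonnegative, uniformly integrable variables $V,V'$ are uniformly integrable, since
$$\mathbb E[VV';VV'>s^2]\le\mathbb E[V;V>s]\,\mathbb EV'+\mathbb EV\,\mathbb E[V';V'>s].$$
The right side of (10) is therefore uniformly integrable, which gives the $L^2$ limit.

Finally, $\eta_k>0$ by (5), because $0\le\gamma_{kk}<\ell_k$. The functional $f\mapsto\mathbb Ef(X)$ on $\mathcal H$ has norm at most $\mathbb E\,\mathsf k(X,X)^{1/2}<\infty$, so it is represented by some $\varphi_k\in\mathcal H$. By the reproducing property,
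$$\langle\varphi_k,\varphi_l\rangle_{\mathcal H}=\mathbb E\varphi_l(X)=\mathbb E\,\mathsf k(X,X')\to B_{kl}.$$
As a limit of Gram matrices, $B$ is positive semidefinite. $\square$

### A.3 Proof of Theorem 1

*Proof.* Put $c=\frac12\min_k\eta_k>0$. Lemma 2 gives $H\succ0$, hence $J\succ0$, and
$$G\xrightarrow{P}EBE^\top+\operatorname{diag}(\eta_{y_1},\dots,\eta_{y_N})\succeq2cI. \tag{11}$$
We work on the event $\{G\succeq cI\}\in\mathcal F_p$, whose probability tends to one. There, $A^\top GA=I$ implies $\|A\|_{\rm op}^2\le1/c$. By (3), $S=A^\top ET$ is bounded as well.

*Training piles.* Averaging the class-$k$ training scores gives $\bar g_k=A^\top GEe_k/n_k$. By (11), $GEe_k/n_k\xrightarrow{P}EHe_k$. Since $A$ is bounded and $A^\top E=ST^\top$,
$$\bar g_k=ST^\top He_k+o_P(1). \tag{12}$$
Substituting (12) into the first identity of (3) yields
$$S^{-1}=SJ+o_P(1).$$
Multiplying by $S$ on the left and $J^{-1}$ on the right gives $S^2\xrightarrow{P}J^{-1}$. Continuity of the positive-definite square root gives $S\xrightarrow{P}J^{-1/2}$, and (12) becomes $\bar g_k\xrightarrow{P}t_k^{\rm tr}$.

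*Test piles.* Let $w=\kappa(X_{k,0})-EBe_k$, so that $\mathbb E\|w\|^2\to0$ by Lemma 2. By (3), $g(X_{k,0})=ST^\top Be_k+A^\top w$. The first term is $\mathcal F_p$-measurable, so
$$\|m_k-ST^\top Be_k\|^2+\operatorname{tr}C_k=\mathbb E[\|A^\top w\|^2\mid\mathcal F_p]\le c^{-1}\,\mathbb E[\|w\|^2\mid\mathcal F_p]\xrightarrow{P}0$$
by Markov's inequality. Hence $m_k\xrightarrow{P}t_k$ and $C_k\xrightarrow{P}0$.

*Separation.* Let $q=e_k-e_l$. Then $t_k=t_l$ exactly when $T^\top Bq=0$. Since $q=TT^\top q$, this equality implies $q^\top Bq=0$. In the other direction, $q^\top Bq=0$ forces $Bq=0$ because $B\succeq0$. The piles therefore differ exactly when the nonnegative number $q^\top Bq=B_{kk}+B_{ll}-2B_{kl}$ is positive. $\square$

### A.4 Proof of Corollary 1

*Proof.* Lemma 1 holds for each realization of $\hat P$, and the corrected Gram matrix is $\mathcal F_p$-measurable. It therefore suffices to verify the conclusions of Lemma 2 for $\tilde{\mathsf k}$ on the training and test observations. Note that (9) and the uniform integrability of the right side of (10) were proved using only $\beta\le1$.

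Let $P=UU^\top$, so that $(I-P)X/\sqrt p=(I-P)Y$. The vector $U^\top Y$ has mean tending to $a_k$ and total variance at most $r\|R_k\|_{\rm op}/p\to0$, so $U^\top Y\xrightarrow{P}a_k$. For any two observations, equal or distinct,
$$\left|\frac{X^\top(I-\hat P)X'}{p}-\bigl\{Y^\top Y'-(U^\top Y)^\top U^\top Y'\bigr\}\right|\le\|\hat P-P\|_{\rm op}\,\rho\rho'\xrightarrow{P}0.$$
With (9), this gives the corrected limits (8) in probability. Projection does not increase norms, so (10) also bounds $\tilde{\mathsf k}(X,X')^2$, and the $L^2$ limit follows.

The corrected $\eta_k$ is positive by (5), because $\gamma_{kk}-\|a_k\|^2=\lim\|(I-P)\mu_k\|^2/p\ge0$ and $\sigma_k^2>0$. The corrected $B$ does not depend on $\hat P$, so to show that it is positive semidefinite we may take $\hat P=P$. The kernel is then nonrandom, and the last paragraph of Appendix A.2 applies. $\square$

### A.5 Maximal separation of the training piles

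Call $f\in\mathcal H$ *piling* if it takes a single value $b_k$ on the class-$k$ training observations, for each $k$. Its separation is $\sum_kn_k(b_k-\bar b)^2$, where $\bar b=\sum_kn_kb_k/N$. The KMDP problem asks for $K-1$ orthonormal piling functions with the largest total separation. We show that, when $G\succ0$, its solutions are exactly the orthonormal bases of the span of the coordinates $g_1,\dots,g_{K-1}$ of (2).

*Proof.* The $g_j$ are piling by Lemma 1 and orthonormal because $A^\top GA=I$. For any piling $f$, the reproducing property and (3) give
$$z:=(\langle g_j,f\rangle_{\mathcal H})_j=A^\top Eb=ST^\top b.$$
The separation is a nonnegative quadratic form in $b$ that vanishes exactly on multiples of $\mathbf 1_K$. It therefore equals $z^\top\Omega z$ for some $\Omega\succ0$ that does not depend on $f$.

For orthonormal piling functions $f_1,\dots,f_{K-1}$, put $Z_{ji}=\langle g_j,f_i\rangle_{\mathcal H}$. Their total separation is $\operatorname{tr}(\Omega ZZ^\top)$. The matrix $ZZ^\top$ is the Gram matrix of the projections of the $g_j$ onto $\operatorname{span}\{f_i\}$. Hence $ZZ^\top\preceq I$, with equality exactly when the two spans coincide. Since $\Omega\succ0$, the maximum $\operatorname{tr}\Omega$ is attained in exactly this case. $\square$
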